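# Convexity of Overparameterized Deep Neural Networks at Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Gu, Zhang and Zhang showed that an $\ell_{1,2}$-regularized deep network with infinitely wide layers becomes convex when its neurons are reweighted. We prove finite-width forms of this theorem and determine how much width they need. With $n$ samples, $L$ hidden layers and input dimension $O(n)$, the importance weighted objective has the infinite-width optimal value and connected sublevel sets once layer $\ell$ has $O(n^{L-\ell+1})$ neurons. For an arbitrary distribution on $\mathbb R^d$, the same holds up to an error $O(1/N)$ with $O((N+d)N^{L-\ell})$ neurons. A construction with $n,d=O(N)$ shows that both bounds are optimal, in every layer, up to factors depending only on the depth. For the standard network without importance weights, we show that all barriers vanish as the width grows.

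## 1 Introduction

Deep neural networks (DNNs) have nonconvex training objectives, yet wide ones are easy to train. Fang, Gu, Zhang and Zhang [1] offered an explanation based on *neural feature repopulation* (NFR). Each hidden layer is described by a distribution over its neurons, and a change of variables moves these distributions from the loss into the regularizer. Their main theorem says that the resulting objective is convex for the $\ell_{1,2}$ regularizer.

That theorem concerns infinitely wide layers whose distributions are equivalent to fixed reference measures. Its link to finite networks is a sampling estimate for the output of one fixed continuous DNN, under additional moment conditions. It does not say whether a finite network has a benign landscape, or how wide it would have to be. We answer both questions for the same objective.

Sections 2–4 review earlier work and define the models. Section 5 states the results, and Section 6 discusses their limits. All proofs are in the appendices. The contributions are as follows.

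- **Exact convexity.** On a finite sample, any two sufficiently wide importance weighted networks are joined by a path on which the outputs interpolate linearly and the objective is convex (Theorem 1). No reference measure or condition on the activations is needed.
- **Arbitrary distributions.** At width $m$, the optimality gap and the barriers are $O(m^{-1/L})$ when $L\ge2$ and $d=O(m^{1/L})$ (Theorem 2). They also tend to zero without importance weights (Theorem 3).
- **Matching lower bounds.** The exponential dependence of the widths on the depth is necessary, both for the optimal value and for connectivity (Theorem 4).

**Notations.** We write $[m]=\{1,\dots,m\}$ and $s_\pm=\max(\pm s,0)$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The constant $C$ may change from line to line.

## 2 Related Work

### 2.1 Neural Feature Repopulation

NFR was introduced for two-level networks in [2] and extended to DNNs in [1]. Convexity was later obtained for convolutional networks [3] and in a feature-based mean field model [4, Theorem 5]. All of these convexity results concern infinite width.

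### 2.2 Landscapes of Finite Networks

For regularized two-level ReLU networks, about $n$ neurons give connected sublevel sets. This follows from work of Haeffele and Vidal [5], Wang, Lacotte and Pilanci [6], and Kim, Mishkin and Pilanci [7], parts of which extend to parallel architectures. For population risks, Freeman and Bruna [8] and Baturin [9] bound the barriers of two-level networks. The latter obtains $O(m^{-1/(d+1)})$ near the optimum.

For fully connected DNNs, Nguyen [10] treats the unregularized loss, and [11, 12] connect dropout-stable or SGD-trained solutions. We know of no earlier theorem that connects arbitrary points of a sublevel set for a regularized, fully connected, nonlinear network of arbitrary depth.

### 2.3 Width Bounds

E and Wojtowytsch [13] approximate deep path-norm functions by sampling trees. Nakhleh and Nowak [14] prove a finite-width representer theorem for deep variation spaces. For weight decay with homogeneous activations, $n(n+1)$ neurons per layer attain the optimal value [15], although the induced function-space cost is nonconvex [16]. These width bounds concern values rather than paths. Theorem 4 shows that no polynomial of depth-independent degree suffices for the objective of [1].

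Several of our tools are borrowed. Pruning by Carathéodory's theorem, relocating neurons and then interpolating is the scheme of the two-level results above. Clustering neurons goes back to [8], and running two thinned networks side by side to [11]. Lemma 4 is Maurey's lemma [17] with exact side constraints, in the spirit of Bansal's rounding theorem [18].

## 3 Discrete Deep Neural Networks

Let $Z_0,\dots,Z_L$ be disjoint node sets with $|Z_0|=d$ and $|Z_\ell|=m_\ell$. Put $f_i(x)=x_i$ for $i\in Z_0$. For $j\in Z_\ell$ with $\ell\in[L]$, put

$$g_j=\sum_{k\in Z_{\ell-1}}a_{jk}f_k,\qquad f_j=h_\ell(g_j).$$

The output is $f=\sum_{k\in Z_L}v_kf_k$, with $v_k\in\mathbb R^K$.

Every node has a *mass* $p_k\ge0$. The masses of each layer sum to one, and $p_i=1/d$ on $Z_0$. The *flow* of a node is

$$\mu_k=\sum_{j\in Z_{\ell+1}}p_j|a_{jk}|\quad(k\in Z_\ell,\ \ell<L),\qquad \mu_k=\|v_k\|\quad(k\in Z_L).$$

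A *network* is a triple $\theta=(a,v,p)$ such that $\mu_k=0$ whenever $p_k=0$. The *load* of $k$ is $c_k=\mu_k/p_k$, with $0/0=0$. For fixed $\lambda_0,\dots,\lambda_L>0$, the objective is

$$Q(\theta)=J(f)+R(\theta),\qquad J(f)=\mathbb E\,\phi(f(x),y),\qquad R(\theta)=\sum_{\ell=0}^L\lambda_\ell\sum_{k\in Z_\ell}\frac{\mu_k^2}{p_k}.$$

This is the importance weighted DNN of [1, Section 3.2] with the $\ell_{1,2}$ regularizer, with zero importance weights allowed. The variables there are $w_{jk}=m_{\ell-1}a_{jk}$, $u_k=m_Lv_k$ and $\hat p_j=m_\ell p_j$, where $m_0=d$. We call a network *standard* if its masses are uniform in every layer. This gives the DNN of [1, Section 3.1].

A node is *active* if its mass is positive. An inactive node feeds neither an active node nor the output. Its incoming weights therefore affect neither $f$ nor $R$.

Let $Q_m^*$ be the infimum of $Q$ at widths $m=(m_1,\dots,m_L)$, and let $Q^*=\inf_mQ_m^*$. A *path* is a continuous curve of networks of fixed widths. Its *barrier* is $\sup_tQ(\theta_t)-\max\{Q(\theta_0),Q(\theta_1)\}$.

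## 4 Continuous Deep Neural Networks

### 4.1 Formulation

A continuous DNN replaces each hidden layer by a probability space $(Z_\ell,\rho_\ell)$, with $\rho_0$ uniform on the inputs. Given jointly measurable weights $w$ and measurable $u$, set

$$g_z=\int w(z,z')f_{z'}\,d\rho_{\ell-1}(z'),\qquad f_z=h_\ell(g_z),\qquad f=\int u(z)f_z\,d\rho_L(z).$$

The loads are $c(z')=\int|w(z,z')|\,d\rho_{\ell+1}(z)$ on $Z_\ell$ for $\ell<L$, and $c=\|u\|$ on $Z_L$. The regularizer is $R=\sum_\ell\lambda_\ell\int c^2\,d\rho_\ell$.

### 4.2 Assumptions

**Assumption 1** (Convex Loss). The loss $\phi$ is nonnegative and convex in its first argument, and $J(0)<\infty$.

**Assumption 2** (Smoothness). The gradient of $\phi(\cdot,y)$ is $B$-Lipschitz. Each $h_\ell$ is $C^2$, and $|h_\ell(s)|$, $|h_\ell'(s)|$, $|h_\ell''(s)|$ and $|sh_\ell'(s)|$ are at most $B$.

The square and logistic losses, with tanh or sigmoid activations, satisfy the convexity and smoothness conditions.

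### 4.3 Relationship between Discrete and Continuous DNNs

**Lemma 1.** Under Assumptions 1 and 2, $Q^*$ equals the infimum of $J+R$ over all continuous DNNs.

## 5 Neural Feature Repopulation at Finite Width

Throughout, $r=d+L+1$.

### 5.1 Repopulation and Mixing

Reweighting one layer changes the flows in the layer below it. We compensate by changing the masses of all lower hidden layers, so that the loads stay fixed. This makes the hidden part of the regularizer affine.

Fix $\ell\in[L]$ and $\xi\in[0,\infty)^{Z_\ell}$. Define $\theta^\xi$ in two steps.

1. Multiply the mass and the outgoing weights of each $k\in Z_\ell$ by $\xi_k$.
2. For $t=\ell-1,\dots,1$ in turn, give each $k\in Z_t$ with $c_k>0$ the mass $\mu_k^\xi/c_k$, where $\mu_k^\xi$ is its new flow and $c_k$ its old load. Other masses are unchanged.

Call $\xi$ *balanced* if this preserves the total mass of each layer, the $d$ input flows, and the hidden part of $R$ (the sum of its terms with $\ell\ge1$).

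**Lemma 2** (Repopulation). Balancedness is a system of at most $r$ affine equations in $\xi$, satisfied by $\xi=\mathbf 1$. If $\xi$ is balanced, then $\theta^\xi$ is a network and $R(\theta^\xi)=R(\theta)$. Every active node of $\theta^\xi$ is active in $\theta$ and has the same load there.

We call a path *convex* if there is a continuous nondecreasing $\tau$, with $\tau(0)=0$ and $\tau(1)=1$, such that $Q(\theta_t)$ is a convex function of $\tau=\tau(t)$ and

$$f_{\theta_t}=(1-\tau)f_{\theta_0}+\tau f_{\theta_1}\ \text{ almost surely},\qquad R(\theta_t)\le(1-\tau)R(\theta_0)+\tau R(\theta_1).$$

**Lemma 3** (Mixing). Under Assumption 1, any two networks with at most $m_\ell/2$ active nodes in each hidden layer $\ell$ are joined by a convex path.

### 5.2 Formal Results

**Theorem 1** (Exact Convexity). Let Assumption 1 hold, let the data distribution be supported on $n$ points, and let the activations be arbitrary. Define

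$$s_L=nK+r,\qquad s_\ell=ns_{\ell+1}+r\quad(\ell<L).$$

If $m_\ell\ge2s_\ell$ for all $\ell$, then $Q_m^*=Q^*$, and any two networks of widths $m$ are joined by a convex path.

In particular, every sublevel set is path connected. There are also no spurious valleys: from any network, a path with nonincreasing objective reaches a value below any prescribed level greater than $Q^*$. To get one, follow a convex path towards a network below that level and stop at the minimum.

The next result removes the dependence on the sample size.

**Theorem 2** (Arbitrary Distributions). Let Assumptions 1 and 2 hold, and let $\Lambda\ge J(0)$. There is a constant $C$, depending only on $L$, $B$, $\Lambda$ and the $\lambda_\ell$, with the following property. If $N$ is a positive integer and

$$m_\ell\ge8(N+r)(4N)^{L-\ell}\qquad\text{for all }\ell\in[L],$$

then:

1. $Q_m^*\le Q^*+C/N$;
2. any two networks of widths $m$ with $Q\le\Lambda$ are joined by a path with barrier at most $C/N$.

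There is no moment condition on the inputs or the weights, and $C$ does not depend on $d$ or $K$. If $L\ge2$, all widths equal $m$, and $d=O(m^{1/L})$, both errors are $O(m^{-1/L})$.

The importance weights can also be dispensed with.

**Theorem 3** (Standard Networks). Let Assumptions 1 and 2 hold, let $\|x\|_\infty\le B$ almost surely, and let $\Lambda\ge J(0)$ and $\varepsilon>0$. There is an $M$, depending only on $\varepsilon,d,L,B,\Lambda$ and the $\lambda_\ell$, such that the following holds whenever all $m_\ell\ge M$. Some standard network has $Q\le Q^*+\varepsilon$, and any two standard networks with $Q\le\Lambda$ are joined by a path of standard networks with barrier at most $\varepsilon$.

### 5.3 Optimality of the Widths

**Theorem 4** (Lower Bounds). For every $L\ge1$ there are smooth compactly supported activations, parameters $\lambda_\ell>0$, and a constant $c_0>0$ with the following property. For every power of two $N\ge4$, there is a distribution on at most $(2L+4)N$ points of $[-1,1]^d\times[-2,2]$, with $d=(L+1)N$, such that for the square loss:

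1. If $m_\ell\le\frac12N^{L-\ell+1}$ for some $\ell$, then $Q_m^*\ge Q^*+c_0/N$.
2. If $m_\ell\ge N^{L-\ell+1}$ for all $\ell$, and $m_\ell\le\frac32N^{L-\ell+1}$ for some $\ell$, then there are two networks with $Q=Q^*$ such that every path between them has barrier at least $c_0/N$.

When $m_\ell=N^{L-\ell+1}$ for all $\ell$, these two networks are standard.

These instances satisfy Assumptions 1 and 2 with constants independent of $N$. On them, Theorems 1 and 2 both require $O(N^{L-\ell+1})$ nodes in layer $\ell$. Thus both theorems are optimal in each layer, up to a factor depending only on $L$, however wide the other layers are.

## 6 Conclusion

The convexity found in [1] is already present at finite width, and its worst-case cost is a factor of $n$, or of the inverse accuracy, for each layer.

The results describe the landscape and do not prove that gradient descent converges. The constant in Theorem 2 grows quickly with the depth, and Theorem 3 gives no useful rate. Theorem 4 uses specially designed activations, so smaller widths may suffice for a particular one such as tanh.

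## Appendix A. Preliminary

A nonnegative function with $B$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2B\phi$. Hence, under Assumptions 1 and 2,

$$\mathbb E\|\nabla\phi(f(x),y)\|\le\sqrt{2BJ(f)},\qquad |J(f')-J(f)|\le\sqrt{2BJ(f)}\,\|f'-f\|_{L^2}+\tfrac B2\|f'-f\|_{L^2}^2.\tag{A.1}$$

### A.1 Sparsification with Exact Constraints

**Lemma 4.** Let $\psi_k$ be finitely many vectors in a Hilbert space, let $W>\sum_k\|\psi_k\|$, and let $M>0$. Consider $q$ affine equations satisfied by $\xi=\mathbf 1$. They have a solution $\xi\ge0$ with at most $M+2q+2$ nonzero entries and

$$\Big\|\sum_k(\xi_k-1)\psi_k\Big\|^2\le2W^2/M.$$

*Proof.* Choose positive $\alpha_k\ge\|\psi_k\|$ with sum $W$. Put $e_k=\psi_k/\alpha_k$, $y_k=\alpha_k\xi_k$ and $\eta=W/M$. Minimize

$$\Phi(y)=\Big\|\sum_k(y_k-\alpha_k)e_k\Big\|^2+2\sum_ky_k(\eta-y_k)_+$$

over the compact set given by $y\ge0$, the $q$ equations, and $\sum_ky_k=W$. The minimum is at most $\Phi(\alpha)\le2\eta W$, which gives the error bound.

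At a minimizer, at most $M$ entries are at least $\eta$. Let $F=\{k:0<y_k<\eta\}$. The directions $z$ supported on $F$ that preserve the equations form a space of dimension at least $|F|-q-1$. On this space, second-order optimality gives $\|\sum_kz_ke_k\|^2\ge2\|z\|^2$. The Gram matrix of $(e_k)_{k\in F}$ is positive semidefinite with trace at most $|F|$. Hence $2(|F|-q-1)\le|F|$, so $|F|\le2q+2$. ∎

### A.2 Proof of Lemma 1

A network is a continuous DNN on its active nodes, with $w=a_{jk}/p_k$ and $u=v_k/p_k$.

Conversely, take a continuous DNN with $R<\infty$. Its weights are integrable. There are therefore increasing finite partitions of the hidden layers for which the conditional expectations $w_i,u_i$ converge to $w,u$ in $L^1$. They define finite networks, and Jensen's inequality gives $R_i\le R$.

Fix $x$. In each layer, the pre-activations satisfy

$$\|g_i-g\|_{L^1}\le\|w_i-w\|_{L^1}\sup|f_i|+\int c\,|f_i-f|\,d\rho,$$

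where the features on the right belong to the previous layer. These features are bounded. By induction and dominated convergence, the features converge in measure in every layer. Thus the outputs converge for each $x$, and they are bounded by $B\|u\|_{L^1}$. By (A.1), the losses converge. ∎

## Appendix B. Proof of Theorem 1: Exact Convexity

**Proof of Lemma 2.** No inactive node gains mass, so a node with zero flow keeps zero flow. It follows that $\mu_k^\xi=c_kp_k^\xi$ for every hidden node. By downward induction, all masses and flows are affine in $\xi$. So is the hidden part of $R$, which equals $\sum_{t\ge1}\lambda_t\sum_{k\in Z_t}c_k^2p_k^\xi$. The $L+d+1$ conditions are therefore affine, and the remaining claims follow from them. ∎

**Proof of Lemma 3.** Let the networks be $\theta=(a,v,p)$ and $\theta'=(a',v',p')$. In each, first shrink the incoming weights of the inactive nodes to zero.

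An active node $k$ can be moved to an inactive position $k'$ without changing $f$ or $R$. Move the incoming weights of $k'$ to those of $k$. Then transfer a common fraction, increasing from 0 to 1, of the mass and outgoing weights of $k$ to $k'$. Finally clear the incoming weights of $k$. Each network uses at most half of each layer, so we can make the two sets of active hidden nodes disjoint.

Starting from $\theta$, switch on the weights $a'$, which enter only inactive nodes. Then follow

$$\big(a+a',\ (1-\tau)v+\tau v',\ (1-\tau)p+\tau p'\big),\qquad0\le\tau\le1,$$

and finally switch off $a$. On the displayed segment the output is $(1-\tau)f_\theta+\tau f_{\theta'}$. The mass and flow of each hidden node are multiplied by the same factor, $1-\tau$ or $\tau$, so the hidden part of $R$ is affine in $\tau$. The input flows are affine in $\tau$, so the input part of $R$ is convex. On all other pieces of the path, $f$ and $R$ are constant. ∎

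**Proof of Theorem 1.** Start from a network of any widths. We reduce the layers in the order $\ell=L,\dots,1$.

At layer $\ell$, consider the balanced $\xi\ge0$ that also preserve, at all $n$ inputs, the output (if $\ell=L$) or the pre-activations of the active nodes of $Z_{\ell+1}$ (if $\ell<L$). The features in layer $\ell$ do not depend on $\xi$, so these conditions are affine. By induction $Z_{\ell+1}$ has at most $s_{\ell+1}$ active nodes, so there are at most $s_\ell$ equations in all.

The resulting polyhedron contains $\mathbf 1$ and lies in the nonnegative orthant. It therefore has a vertex, which has at most $s_\ell$ nonzero entries. Along the segment from $\mathbf 1$ to this vertex, $R$ and the outputs on the data are constant. The masses of the higher layers do not change.

We reach a network with the same objective and at most $s_\ell$ active nodes in each layer. Deleting or adding inactive nodes gives $Q_m^*=Q^*$. Reducing two networks of widths $m$ and applying Lemma 3 gives the convex path. ∎

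## Appendix C. Proof of Theorem 2: Arbitrary Distributions

Constants here depend only on $L,B,\Lambda$ and the $\lambda_\ell$. The *intake* of a hidden node is $b_j=\sum_k|a_{jk}|c_k$. A network is *$T$-tame* if $c_j\le T$ and $b_j\le T$ for every active hidden node $j$.

**Step 1.** *There is a constant $T$ such that every network with $Q\le\Lambda$ is joined to a $T$-tame network by a path with constant masses and nonincreasing $Q$.*

If all loads above layer $\ell$ are at most $T'$, the chain rule and downward induction give

$$\|\partial f/\partial f_k\|\le(BT')^{L-\ell}\mu_k,\qquad k\in Z_\ell.\tag{C.1}$$

By (A.1), $\mathbb E\|\nabla\phi\|\le C$ as long as $Q\le\Lambda+1$. Under this bound the moves below do not increase $Q$, so the bound persists.

First treat the loads, in the order $\ell=L,\dots,1$. Multiply the outgoing weights of an active $k\in Z_\ell$ by $e^{-t}$. In terms of the current values,

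$$dR/dt=-2\lambda_\ell\mu_kc_k,\qquad dJ/dt\le C\mu_k,$$

by (C.1) and $|f_k|\le B$. So $Q$ decreases until $c_k$ falls to a constant, where we stop. No other load changes.

Next multiply the incoming weights of an active $j\in Z_\ell$ by $e^{-t}$. Then $|df_j/dt|=|g_jh_\ell'(g_j)|\le B$. Since the hidden loads are now bounded,

$$dR/dt=-2\lambda_{\ell-1}p_jb_j,\qquad dJ/dt\le Cp_j.$$

So $Q$ decreases until $b_j$ falls to a constant, which takes finite time. No load or intake increases, so one pass over the nodes suffices.

**Step 2.** *Perturbations of a tame network.*

If $j$ is active and $a_{jk}\ne0$, then $c_k>0$. For any numbers $e_k$, Cauchy–Schwarz gives $(\sum_k|a_{jk}e_k|)^2\le b_j\sum_k|a_{jk}|e_k^2/c_k$. Summing over a layer gives the first of the inequalities

$$\sum_jp_j\Big(\sum_k|a_{jk}e_k|\Big)^2\le T\sum_kp_ke_k^2,\qquad \sum_jp_j\sum_k|a_{jk}e_k|\le T\sum_kp_k|e_k|.\tag{C.2}$$

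The second holds when $k$ ranges over a hidden layer, because $\mu_k\le Tp_k$.

Add $t\delta_j(x)$ to the pre-activations of one layer, where $\delta$ is bounded, and let dots denote derivatives in $t$. Between consecutive layers from that one upward, (C.2) gives

$$\sum_jp_j\dot g_j^2\le TB^2\sum_kp_k\dot g_k^2,\qquad \sum_jp_j|\ddot g_j|\le TB\sum_kp_k\big(\dot g_k^2+|\ddot g_k|\big).$$

Hence $\|\dot f\|^2+\|\ddot f\|\le C\sum_jp_j\delta_j(x)^2$ for all $t$ and $x$. By Taylor's formula, the perturbed loss is at most

$$J(f)+t\mathcal L(\delta)+Ct^2\|\delta\|_*^2,\qquad \|\delta\|_*^2=\mathbb E\Big[\big(1+\|\nabla\phi(f(x),y)\|\big)\sum_jp_j\delta_j(x)^2\Big],\tag{C.3}$$

where $\mathcal L$ is linear and $f$ is the unperturbed output.

**Step 3.** *Sparsification.*

Put $s_\ell=4(N+r)(4N)^{L-\ell}$. We reduce layer $\ell$ to at most $s_\ell$ active nodes, in the order $\ell=L,\dots,1$. Each stage preserves $R$ and tameness, and raises $J$ by at most $C/N$. In particular, $\mathbb E\|\nabla\phi\|$ remains bounded by a constant.

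For $\ell=L$, apply Lemma 4 to $\psi_k=v_kf_k\in L^2$, with $M=N$ and $W=BT+1$. Require that $\xi$ be balanced and that the first-order change of $J$ vanish. These are at most $r+1$ equations, so at most $N+2r+4\le s_L$ nodes remain active. On the segment from $\mathbf 1$ to $\xi$, the loss rises by at most $C/N$. Lemma 2 shows that tameness is preserved.

For $\ell<L$, the network $\theta^\xi$ perturbs the pre-activations of layer $\ell+1$ by

$$\delta=\sum_k(\xi_k-1)\psi_k,\qquad\psi_k=(a_{jk}f_k)_{j\in Z_{\ell+1}}.$$

At most $s_{\ell+1}$ of the masses $p_j$ are nonzero. Cauchy–Schwarz and (C.2) with $e=\mathbf 1$ give

$$\sum_k\|\psi_k\|_*\le C\sum_k\Big(\sum_jp_ja_{jk}^2\Big)^{1/2}\le C\sum_j\sqrt{p_j}\sum_k|a_{jk}|\le C\sqrt{Ts_{\ell+1}}.$$

Apply Lemma 4 with $M=Ns_{\ell+1}$. Require that $\xi$ be balanced, that $\mathcal L(\delta)=0$, and that the intakes $\sum_k\xi_k|a_{jk}|c_k$ of the active nodes of $Z_{\ell+1}$ be unchanged. We obtain $\|\delta\|_*^2\le C/N$, with at most

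$$Ns_{\ell+1}+2(r+1+s_{\ell+1})+2\le(N+3)s_{\ell+1}\le s_\ell$$

active nodes. By (C.3), the loss rises by at most $C/N$ along the segment. The loads and the other intakes of active nodes are unchanged by Lemma 2, so the network stays $T$-tame.

**Step 4.** *Conclusion.*

Since $Q^*\le J(0)\le\Lambda$, there are networks with $Q\le\Lambda$ whose objective is arbitrarily close to $Q^*$. Applying Steps 1–3 to them proves part 1. For part 2, apply these steps to both endpoints and join the results by Lemma 3. ∎

## Appendix D. Proof of Theorem 3: Standard Networks

Step 1 of Appendix C does not change the masses, so we may assume that both endpoints $\theta,\theta'$ are $T$-tame. On a layer, write $|e|_p=\sum_jp_j|e_j|$. All estimates below hold uniformly over $\|x\|_\infty\le B$. By (A.1), a uniform change of the output by $\delta\le1$ changes $J$ by at most $C\delta$.

**Step 1.** *Clustering.*

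We claim that for each $\delta>0$, each hidden layer has a partition into at most $S$ cells such that $|g-\Pi_\ell g|_p\le\delta$. Here $\Pi_\ell$ averages over the cells, and $S$ does not depend on the widths. The features of that layer then satisfy $|f-\Pi_\ell f|_p\le2B\delta$.

Suppose inductively that the features of layer $\ell-1$ are within $\delta'$ of a vector that is bounded by $B$ and constant on each of boundedly many cells. For the input layer this holds exactly, with singleton cells. Let $\beta_j$ list the sums of $a_{jk}$ over these cells. Then $g$ is within $T\delta'$ of the vector obtained by applying the $\beta_j$ to the cell values.

By (C.2), $\sum_jp_j\|\beta_j\|_1^2\le T$. So the nodes with $\|\beta_j\|_1>1/\delta'$ contribute at most $BT\delta'$ to that vector. Put them in one cell, and group the others by a $\delta'$-net of the $\ell_1$ ball of radius $1/\delta'$. Then $g$ is within $C\delta'$ of a cellwise constant vector, hence within $2C\delta'$ of $\Pi_\ell g$. This proves the claim.

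Let $\bar\theta$ be the average of $\theta$ over all permutations of hidden nodes within cells. Its weight matrices are $\Pi_\ell a\Pi_{\ell-1}$, with $\Pi_0$ the identity. For fixed masses, $R$ and the loads are convex in the weights. So on the segment from $\theta$ to $\bar\theta$, we have $R\le R(\theta)$ and hidden loads at most $T$. On this segment, with $f$ denoting the features of layer $\ell-1$,

$$g_t-g=a_t(f_t-f)+t\big[\Pi_\ell a(\Pi_{\ell-1}f-f)+\Pi_\ell g-g\big].$$

By induction over the layers, the output moves by at most $C\delta$. Construct $\bar\theta'$ in the same way.

**Step 2.** *Thinning.*

For $t\in(0,1]$, define $\bar\theta[t]$ as follows. From each cell of size $n'$ keep $\lfloor tn'\rfloor$ nodes. Set the weights into and out of the other nodes to zero, and divide the weights between hidden layers by $t$. Let $\bar\theta[0]$ have no kept nodes.

Nodes in the same cell are identical, so $\sum_{j\text{ kept}}p_j|a_{jk}|\le t\mu_k$ in $\bar\theta$. Hence the hidden loads do not increase, the hidden part of $R$ is at most $t$ times its old value, and so is each input flow.

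Let $e_\ell$ be the $|\cdot|_p$ error of the kept features in layer $\ell$. Rounding loses less than one node per cell, so

$$e_1=0,\qquad e_{\ell+1}\le BT(e_\ell+BS/M).\tag{D.1}$$

The same estimate at the top shows that the output is within $CS/M$ of $tf_{\bar\theta}$.

The kept nodes of $\bar\theta[1-t]$ and $\bar\theta'[t]$ fit side by side in one standard network. This network has

$$Q\le(1-t)Q(\bar\theta)+tQ(\bar\theta')+CS/M.$$

**Step 3.** *Continuity.*

We use the following fact, proved by the same recursion as (D.1). If two standard networks have hidden loads at most $T$ and differ only in the weights into and out of $S$ nodes per hidden layer, then their outputs differ by at most $CS/M$.

As $t$ increases, place the new nodes of $\bar\theta'[t]$ in vacant positions. The resulting family is continuous except at finitely many times. At such a time, at most $S$ nodes per layer appear and at most $S$ disappear, and the network at that time contains both groups. Bridge each jump by a segment. On these segments the weights are entrywise dominated by those of the network at the jump time. So $R$ and the loads are no larger, and $J$ changes by at most $CS/M$.

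The path ends at a permuted copy of $\bar\theta'$. Undo the permutation one transposition at a time, along straight segments. By the fact above and convexity of $R$, each segment has barrier at most $C/M$, and its endpoints have the same objective.

The total barrier is at most $C(\delta+S/M)$. Choosing $\delta$ and then $M$ makes it at most $\varepsilon$.

**Step 4.** *The optimal value.*

Appendix C gives a $T$-tame network with $Q\le Q^*+\varepsilon/2$ and at most $S'$ nodes per layer, where $S'$ depends only on the allowed parameters. Replace each active $k\in Z_\ell$ by $\lfloor m_\ell p_k\rfloor$ copies of mass $1/m_\ell$, and divide its outgoing weights by $m_\ell p_k$. Fill the layer with nodes of zero weights. No load increases and $R$ does not increase. As in (D.1), the output changes by at most $CS'/M$. ∎

## Appendix E. Proof of Theorem 4: Lower Bounds

Constants here depend only on $L$. Put $D=L+1$. Let $H$ be the binary vector space with $N$ elements, let $e$ be its first basis vector, and let $\chi_z(i)=(-1)^{z\cdot i}$. The input nodes are the pairs $(t,i)\in[D]\times H$. Set $\lambda_\ell=2^{\ell-L-1}$ and $\omega(s)=\min(1,s^2)$.

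The data will have three parts. A calibration point forces each neuron to average its inputs. Test points force these averages to form a tree of degree $N$. Probe points separate two optimal trees.

**Step 1.** *The instance.*

Define $\eta$ by $4D^2\eta=8^{-2^L}$. Choose odd smooth functions $\zeta_\ell$, supported in $[-\frac18,\frac18]$, such that for $t\in[D]$ and $|s|\le D$,

$$\zeta_\ell\big(\eta(3Dt+s)\big)=\begin{cases}\beta(s^2-1),&t\ge\ell,\\ \beta s,&t<\ell.\end{cases}$$

On $[-3\eta,3\eta]$, require $\zeta_1(s)=\beta s$ and $\zeta_\ell=0$ for $\ell\ge2$. The intervals involved are disjoint, so such functions exist, and we take them proportional to $\beta$. Fix $\beta>0$ so small that $\zeta_\ell(s)^2\le|s|/4$.

Take smooth cutoffs $\varphi_0,\varphi_1$ with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and $(\frac12,\frac32)$ respectively, with $\varphi_0=1$ on $[-\frac14,\frac14]$ and $\varphi_1(1)=1$. Put

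$$h_\ell(s)=\varphi_0(s)s-\zeta_\ell(s)^2+\varphi_1(s)\sqrt{|s|}\,\big(1-\tfrac14(s-1)^2\big).$$

Then $h_\ell(1)=1$, $h_\ell(s)=s-\zeta_\ell(s)^2$ on $[-\frac14,\frac14]$, and

$$-\tfrac34\sqrt{|s|}\le h_\ell(s)\le\sqrt{|s|}\,\big(1-\tfrac14\omega(s-1)\big).\tag{E.1}$$

We now define the data and a target $f^\circ$. The distribution is uniform within each group.

- *Calibration* (probability $\frac12$). Here $x=\mathbf 1$, $f^\circ=1$ and $y=2$.
- *Tests* (probability $\frac14$). For $t\in[D]$, $z\ne0$ and either sign, $x_{(t',i)}=\pm\eta D\big(3t+1_{t'=t}\,\chi_z(i)\big)$. Here $f^\circ=\pm3\eta Dt$ and $y=f^\circ+\epsilon$. The constant $\epsilon\in(0,1)$ is fixed in Step 4.
- *Probes* (probability $\frac14$). Let $x^z$ have entries $\eta D\chi_z(i)$ at $(L,i)$, entries $\eta D\chi_e(i)$ at $(D,i)$, and zeros elsewhere. The probes are $\pm x^z$ for $z\notin\{0,e\}$, with $y=f^\circ=-2\beta^2\eta^2$.

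For $w\in\{0,e\}$, define a tree network $\theta^w$. Its nodes in layer $\ell$ are the tuples $(i_\ell,\dots,i_L)\in H^{L-\ell+1}$, with uniform masses. A first-layer node puts weight $1/D$ on each input $(t,i_t)$, $t\in[D]$, where $i_D=i_L+w$. A higher node puts weight $1/N$ on each of its $N$ extensions, and all $v_k=1/N$. Any surplus nodes are inactive.

Every active node of $\theta^w$ has load one. On a test, a pre-activation in layer $\ell$ is $\pm\eta(3Dt+\chi_z(i_t))$ if $t\ge\ell$, and $\pm3\eta Dt$ otherwise. In both cases $\zeta_\ell$ vanishes. For $z\ne0$, the output at $\pm x^z$ is

$$-2\beta^2\eta^2\big(1+\chi_e(w)1_{z=e}\big).\tag{E.2}$$

So both trees compute $f^\circ$ on the data. Their objective is $Q^\circ=\frac12+\frac{\epsilon^2}4+1-\lambda_0$.

**Step 2.** *A random path through an arbitrary network.*

Regard the output as a node $o$ in layer $D$, with $p_o=1$ and $a_{ok}=v_k$. Put $\kappa_i=1$ on the inputs and $\kappa_j=(\sum_k|a_{jk}|\kappa_k)^{1/2}$ elsewhere. Let $V=\kappa_o^2$ and $U_\ell=\sum_{j\in Z_\ell}p_j\kappa_j^2$. Then $U_0=1$ and $U_{\ell+1}=\sum_{k\in Z_\ell}\mu_k\kappa_k$. Since $\mu^2/p\ge2\mu\kappa-p\kappa^2$,

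$$R\ge\sum_{\ell=0}^L\lambda_\ell(2U_{\ell+1}-U_\ell)=V-\lambda_0.\tag{E.3}$$

Because $h_\ell(0)=0$, a node with $\kappa_j=0$ computes zero. If $V=0$, then $Q\ge2\ge Q^\circ+\frac14$. Assume from now on that $V>0$.

Let $j_D=o,j_L,\dots,j_0$ be the Markov chain that moves from $j$ to $k$ with probability $|a_{jk}|\kappa_k/\kappa_j^2$. Below, $\mathbb E$ and $\mathbb P$ refer to this chain. Let $\sigma_\ell$ be the sign of $a_{j_\ell j_{\ell-1}}$, and put

$$V_\ell=\kappa_{j_\ell}^2,\qquad X_\ell=f_{j_\ell}(x)/\kappa_{j_\ell},\qquad G_\ell=\mathbb E[\sigma_\ell X_{\ell-1}\mid j_\ell].$$

Then $X_\ell=h_\ell(V_\ell G_\ell)/\sqrt{V_\ell}$ for $\ell\in[L]$, and $f=VG_D$. By (E.1), $|X_\ell|\le\sqrt{|G_\ell|}$. Thus all $|X_\ell|$ and $|G_\ell|$ are at most $1$ on $[-1,1]^d$. By the choice of $\eta$, they are at most $\frac18$ on the tests.

**Step 3.** *Calibration.* Let $\Gamma=1-G_D(\mathbf 1)\ge0$. We show that

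$$\mathbb P(\sigma_\ell=-1)\le C\Gamma\quad(\ell\in[D]),\qquad\mathbb E\,\omega(V_\ell-1)\le C\Gamma\quad(\ell\in[L]).\tag{E.4}$$

Work at $x=\mathbf 1$, and suppose that $\mathbb E(1-G_\ell)\le C\Gamma$, as is true for $\ell=D$. By (E.1), $X_{\ell-1}\ge-\frac34$. So the nonnegative variable $1-\sigma_\ell X_{\ell-1}$ is at least $\frac14$ when $\sigma_\ell=-1$. This gives $\mathbb P(\sigma_\ell=-1)\le C\Gamma$ and $\mathbb E(1-X_{\ell-1})\le C\Gamma$.

For any $t\in[L]$, (E.1) gives

$$\omega(V_tG_t-1)\le4(1-X_t),\qquad1-|G_t|\le2(1-X_t).$$

If $X_t>\frac34$, these force $|V_tG_t-1|<1$ and $G_t>\frac12$. In that case $|V_t-1|\le2|V_tG_t-1|+2(1-G_t)$, and so

$$1-G_t+\omega(V_t-1)\le C(1-X_t).$$

This inequality is trivial if $X_t\le\frac34$. Taking $t=\ell-1$ continues the downward induction and proves (E.4).

**Step 4.** *The trees are optimal.*

Let $\mathcal G_\ell$ be the event $|V_\ell-1|\le\frac12$. Its complement has probability at most $C\Gamma$. Let a bar denote the average over the tests. On $\mathcal G_\ell$ we have $|V_\ell G_\ell|\le\frac14$ at every test, so

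$$\bar X_\ell=\sqrt{V_\ell}\,\bar G_\ell-\overline{\zeta_\ell(V_\ell G_\ell)^2}\big/\sqrt{V_\ell}.\tag{E.5}$$

The tests are symmetric, so $\bar X_0=0$. By (E.4) and (E.5),

$$\mathbb E(\bar G_\ell)_+\le\mathbb E(\bar X_{\ell-1})_++C\Gamma,\qquad\mathbb E(\bar X_\ell)_+\le2\,\mathbb E(\bar G_\ell)_++C\Gamma.$$

Hence there is a constant $C_1\ge1$ such that, in every layer,

$$\mathbb E(\bar G_\ell)_+\le C_1\Gamma,\qquad\mathbb E(\bar X_\ell)_+\le C_1\Gamma.\tag{E.6}$$

The labels played no part in this bound, so we may set $\epsilon=1/(2C_1)$.

Let $\Delta=Q-Q^\circ$. Expanding the square loss and using (E.3), and then (E.6), gives

$$\Delta\ge\|f-f^\circ\|_{L^2}^2+V\big(\Gamma-\tfrac\epsilon2\bar G_D\big)\ge\|f-f^\circ\|_{L^2}^2+\tfrac V2\big(\Gamma+\epsilon|\bar G_D|\big).$$

Thus $Q^*=Q^\circ$.

Assume from now on that $\Delta\le\frac18$. Then $V\ge f(\mathbf 1)\ge\frac12$. Since also $V-1=f(\mathbf 1)-1+V\Gamma$, we get

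$$\Gamma+|\bar G_D|+(V-1)^2+\|f-f^\circ\|_{L^2}^2\le C\Delta.\tag{E.7}$$

**Step 5.** *Near-optimal networks are nearly linear on the tests.*

Let $\ell\in[L]$, and suppose that $\mathbb E|\bar G_{\ell+1}|\le C\Delta$, as is true for $\ell=L$. By (E.4), $|\mathbb E\bar X_\ell|\le C\Delta$. With (E.6) this gives $\mathbb E|\bar X_\ell|\le C\Delta$. On $\mathcal G_\ell$, (E.5) reads

$$\overline{\zeta_\ell(V_\ell G_\ell)^2}\big/\sqrt{V_\ell}+\sqrt{V_\ell}\,(\bar G_\ell)_-=\sqrt{V_\ell}\,(\bar G_\ell)_+-\bar X_\ell.$$

Both terms on the left are nonnegative, and $\zeta_\ell$ and $\bar G_\ell$ are bounded off $\mathcal G_\ell$. Therefore

$$\mathbb E|\bar G_\ell|\le C\Delta,\qquad\mathbb E\,\overline{\zeta_\ell(V_\ell G_\ell)^2}\le C\Delta.\tag{E.8}$$

By downward induction, (E.8) holds for all $\ell\in[L]$.

Write $A\approx A'$ if the mean square of $A-A'$ is at most $C\Delta$. This relation is preserved by Lipschitz maps and conditional expectations. Put $Y_\ell=\mathbb E[X_{\ell-1}\mid j_\ell]$. For each fixed $x\in[-1,1]^d$, (E.4) and (E.7) give

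$$G_\ell\approx Y_\ell,\qquad X_\ell\approx h_\ell(Y_\ell),\qquad f\approx Y_D.\tag{E.9}$$

Now average over the tests as well. By (E.4) and (E.8), $\zeta_\ell(Y_\ell)\approx0$, so $X_\ell\approx Y_\ell$. Induction and the Markov property give

$$Y_\ell\approx\mathbb E[x_{j_0}\mid j_\ell]=\pm\eta\big(3Dt+\hat\pi_{\ell,t}(z)\big),$$

where

$$\pi_{\ell,t}(i)=D\,\mathbb P\big(j_0=(t,i)\mid j_\ell\big),\qquad\hat\pi(z)=\sum_i\pi(i)\chi_z(i).$$

Since $|\hat\pi_{\ell,t}|\le D$, we can substitute this into the formula for $\zeta_\ell$. With $z$ uniform on $H\setminus\{0\}$, we obtain

$$\hat\pi_{\ell,t}^2\approx1\quad(\ell\le\min(t,L)),\qquad\hat\pi_{\ell,t}\approx0\quad(t<\ell\ \text{ or }\ \ell=D).\tag{E.10}$$

The case $\ell=D$ comes from $Y_D\approx f\approx f^\circ$.

**Step 6.** *Assigning indices to the neurons.*

Let $\mathsf u$ be the uniform distribution on $H$. For $\pi\ge0$ with total mass $s$, Parseval's identity gives

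$$\mathbb E_z\hat\pi^2=\tfrac N{N-1}\|\pi-s\mathsf u\|^2=\frac{N\|\pi\|^2-s^2}{N-1}\le\|\pi\|^2\le s\max\pi\le s^2.\tag{E.11}$$

Put $\delta=\max_t|\mathbb E_z\hat\pi_{1,t}^2-1|$, a function of $j_1$. By (E.10), $\mathbb E\delta^2\le C\Delta$. The total masses of $\pi_{1,1},\dots,\pi_{1,D}$ sum to $D$, and by (E.11) each is at least $1-\delta$. So each is at most $1+L\delta$, and (E.11) then gives $\max\pi_{1,t}\ge1-D\delta$.

Let $I_t\in H$ be a point where $\pi_{1,t}$ is largest, chosen as a function of $j_1$. Then $\pi_{1,t}$ is within $C\delta$ of the point mass at $I_t$ in $\ell_1$. Let $\nu_{\ell,t}$ be the law of $I_t$ given $j_\ell$. Conditioning on $j_\ell$ gives $\mathbb E\|\nu_{\ell,t}-\pi_{\ell,t}\|_1^2\le C\Delta$. So (E.10) also holds for $\nu$, and (E.11) yields

$$\mathbb E(1-\max\nu_{\ell,t})\le C\sqrt\Delta\qquad(\ell\le\min(t,L)),\tag{E.12}$$

$$\mathbb E\|\nu_{\ell,\ell-1}-\mathsf u\|_1\le C\sqrt{N\Delta}\qquad(2\le\ell\le D).\tag{E.13}$$

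**Step 7.** *Proof of part 1.*

Let $\mathbf I_\ell=(I_\ell,\dots,I_L)$. By (E.12), $\mathbf I_\ell$ agrees with a function of $j_\ell$ except with probability $C\sqrt\Delta$.

We claim that the law of $\mathbf I_\ell$ is within $C\sqrt{N\Delta}$ of uniform in total variation. For $\mathbf I_L$, this is (E.13) with $\ell=D$. To pass from $\ell$ to $\ell-1$, replace $\mathbf I_\ell$ by the function of $j_\ell$. By (E.13), its joint law with $I_{\ell-1}$ is within $C\sqrt{N\Delta}$ of the product of its own law with $\mathsf u$. This proves the claim.

A function of $j_\ell$ takes at most $m_\ell$ values. Therefore

$$m_\ell\ge\big(1-C\sqrt{N\Delta}\big)N^{L-\ell+1}.$$

If $m_\ell\le\frac12N^{L-\ell+1}$, this forces $\Delta\ge c_0/N$. Taking $c_0\le\frac18$ also covers the cases $\Delta>\frac18$ and $V=0$.

**Step 8.** *Proof of part 2.*

For $z\ne0$, including $z=e$, define

$$F(z)=-1-\frac{f(x^z)+f(-x^z)}{4\beta^2\eta^2}.$$

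At the input $\pm x^z$, Step 6 gives $Y_1\approx A$, where $A=\pm\eta(\chi_z(I_L)+\chi_e(I_D))$. The value $h_1(A)=A-\beta^2A^2$ lies in $[-3\eta,3\eta]$, where all later activations are the identity. So (E.9) gives $f\approx\mathbb E[A-\beta^2A^2]$. Adding the two signs,

$$\big|F(z)-\mathbb E[\chi_z(I_L)\chi_e(I_D)]\big|\le C\sqrt\Delta.\tag{E.14}$$

Also, (E.7) on the probes gives $\sum_{z\notin\{0,e\}}F(z)^2\le CN\Delta$.

The number $F(e)$ is continuous in the weights. By (E.2), it equals $1$ at $\theta^0$ and $-1$ at $\theta^e$. Every path between these networks therefore contains a network with $F(e)=0$. Consider such a network. As before, we may assume $\Delta\le\frac18$.

The nontrivial Fourier coefficients of the law of $(I_L,\chi_e(I_D))$ on $H\times\{\pm1\}$ are

$$\hat\nu_{D,L}(z)\ \ (z\ne0),\qquad\hat\nu_{D,D}(e),\qquad\mathbb E[\chi_z(I_L)\chi_e(I_D)]\ \ (z\ne0).$$

By (E.10) for $\nu$, (E.14) and $F(e)=0$, their squares sum to at most $CN\Delta$. So this law is within $C\sqrt{N\Delta}$ of the uniform law on $2N$ points.

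Now repeat Step 7 with $\chi_e(I_D)$ appended to each $\mathbf I_\ell$. This is allowed because (E.12) includes $t=D$. We obtain

$$m_\ell\ge2\big(1-C\sqrt{N\Delta}\big)N^{L-\ell+1}\qquad\text{for all }\ell\in[L].$$

If $m_\ell\le\frac32N^{L-\ell+1}$ for some $\ell$, then $\Delta\ge c_0/N$, after decreasing $c_0$ if necessary. Both endpoints have objective $Q^*$, so the barrier is at least $c_0/N$. ∎
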